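# Smooth paths and degrees of freedom for the Blasso with degenerate certificates and infinitely many measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degrees of freedom of the Beurling Lasso (Blasso) are computed by differentiating the amplitudes and positions of the recovered spikes with respect to the data. Poon and Peyré justified this differentiation when there are finitely many measurements, the dual certificate is non-degenerate, and the data avoid an exceptional set. We remove the first two restrictions. Our main theorem covers finitely many definable features, possibly non-smooth, and infinitely many analytic features observed in white noise. It provides an open set of data of probability one on which every solution with linearly independent atoms moves along a smooth path. On this set, the extended support keeps its topology locally, even when it is not discrete, and the divergence has a closed form. We also prove a weak form of non-degeneracy that holds for all of these models. For deconvolution in white noise in dimension $d$, it implies that the solution almost surely has a finite number $k$ of non-degenerate spikes, and that the divergence lies strictly between $k$ and $(d+1)k$ when $k\ge1$.

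## 1 Introduction

### 1.1 Stein's lemma and degrees of freedom

Let $n\in\mathbb N\cup\{\infty\}$, and let $\mathbb H$ be $\mathbb R^n$ or $\ell^2$ accordingly. We observe
$$y_i=\mu_i+\sigma\xi_i ,$$
where $\mu\in\mathbb H$, $\sigma>0$, and the $\xi_i$ are independent standard Gaussian variables. The case $n=\infty$ is the white noise model, in which $y$ almost surely lies outside $\mathbb H$. The degrees of freedom of an estimator $\hat\mu$ are
$$\mathrm{dof}(\hat\mu)=\sigma^{-2}\sum_i\mathrm{Cov}(y_i,\hat\mu_i).$$
For Lipschitz estimators, Stein's lemma [15] identifies this number with the expected divergence of $\hat\mu$. A formula for the divergence therefore gives an unbiased risk estimate, provided that it holds with probability one.

### 1.2 DOF of the Lasso

The divergence of the Lasso is almost everywhere the size of the smallest solution support [20, 16, 9]. Vaiter et al. [18] treated partly smooth regularizers, using o-minimal geometry to control the exceptional set. In all these works both the data and the unknown are finite dimensional.

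### 1.3 Off-the-grid estimation and the Blasso

Let $\Omega\subset\mathbb R^p$ be compact and let $\phi=(\phi_i)_i:\Omega\to\mathbb H$ be continuous. Write $\Phi m=\int\phi\,dm$ for a signed measure $m$, and $\Phi^*y=\sum_iy_i\phi_i$. With $Y=\Phi^*y$ and $\lambda>0$, the Blasso [7, 5] is
$$\min_m\ \tfrac12\|\Phi m\|^2-\int Y\,dm+\lambda|m|(\Omega).\tag{$\mathcal P_\lambda(Y)$}$$
For finite $n$, this is $\frac12\|\Phi m-y\|^2+\lambda|m|(\Omega)$ up to a constant. Given a solution $m$, the estimator, the dual certificate and the extended support are
$$\hat\mu(Y)=\Phi m,\qquad \eta_Y=\frac{Y-\Phi^*\hat\mu(Y)}{\lambda},\qquad \mathcal E_Y=\{x\in\Omega:|\eta_Y(x)|=1\}.$$

The closest earlier result is the main theorem of Poon and Peyré [14, Section 4]. It assumes that $n<\infty$, that $y$ avoids a set which is negligible when $\phi$ is definable, and that

**(A1)** $\mathcal E_Y$ is finite and $\eta_Y(x)\nabla^2\eta_Y(x)\prec0$ for all $x\in\mathcal E_Y$.

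The conclusion is that each solution with linearly independent atoms extends to a $C^1$ path of solutions. A trace formula for the divergence follows. They dispense with (A1) only for Fourier sampling in dimension one, and they leave open whether its Hessian condition holds almost everywhere [14, Section 5].

Assumption (A1) can fail with positive probability. For $\phi(x)=xx^\top$ on a sphere, the Blasso soft-thresholds the eigenvalues of a symmetric matrix $y$, and $\mathcal E_Y$ contains a circle as soon as two eigenvalues exceed $\lambda$. For ReLU networks, $\eta_Y$ need not be differentiable at the spikes. Other stability theorems also require non-degeneracy, and they concern small noise: see Duval and Peyré [11] for deconvolution, and Del Grande, Brune and Carioni [8] for ReLU networks.

When $n=\infty$, there are two further difficulties. Representer theorems [4] no longer provide a finitely supported solution (see the discussion in [6]). Moreover, the genericity theorems of tame optimization [3, 10] need a finite dimensional space of data.

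### 1.4 Contributions

Our main result is Theorem 2. It proves the existence of smooth paths, and hence the divergence formula, on an open set of data of probability one. It improves on [14] as follows.

- Assumption (A1) is dropped, in every dimension. Spikes may also lie on boundaries and kinks.
- For analytic features, $n$ may be infinite and the paths are analytic.
- The whole extended support is shown to be topologically stable.

Theorem 3 then determines what remains of (A1) for generic data. The Hessian of $\eta_Y$ can degenerate at $x\in\mathcal E_Y$ only in directions $v$ such that $D\phi(x)v\in\operatorname{span}\phi(\mathcal E_Y)$.

For finite $n$, our proof is an o-minimal argument in the spirit of [3, 10], and Theorem 3 is related to the generic strict complementarity and quadratic growth proved there. The main new step concerns $n=\infty$. We show that, near almost every datum, there is an analytic map onto a finite dimensional family of data which changes neither the solutions nor the extended support.

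### 1.5 Outline

Section 2 sets up the problem. Section 3 computes the divergence along a given path and shows that the degrees of freedom are finite. Section 4 constructs the paths. Section 5 treats non-degeneracy and examples, and Section 6 discusses the assumptions. The o-minimal arguments are in Appendix A.

## 2 The Blasso

### 2.1 Assumptions and the space of data

Throughout, we assume one of the following.

**(T1)** $n<\infty$, and $\Omega$ and $\phi$ are definable in an o-minimal expansion of the real field.

**(T2)** $n\le\infty$, $\Omega$ is subanalytic, and $\phi$ extends to a real-analytic $\mathbb H$-valued map on a neighbourhood of $\Omega$.

Under (T1), *smooth* means $C^q$ for an arbitrary fixed integer $q\ge2$. Under (T2), *smooth* means real-analytic, and *definable* refers to the structure $\mathbb R_{\rm an}$.

We now define a Hilbert space $\mathbb B$ which contains the data $Y$. If $n<\infty$, it is the span of the $\phi_i$. If $n=\infty$, cover $\Omega$ by a finite union $O$ of open balls of $\mathbb C^p$ with real centres, on which $\phi$ has a bounded holomorphic extension. Let $\mathbb B$ be the closure in $L^2(O)$ of the real span of the $\phi_i$. By Cauchy's estimates,
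$$f(x)=\langle f,\psi(x)\rangle_{\mathbb B}\qquad(f\in\mathbb B)$$
for a $\mathbb B$-valued map $\psi$ which is real-analytic near $\Omega$. In particular, $\|f\|_\infty\le C\|f\|_{\mathbb B}$, where $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. Since
$$\sum_i\|\phi_i\|_{\mathbb B}^2=\int_O\|\phi\|^2<\infty,$$
the operator $\Phi^*:\mathbb H\to\mathbb B$ is bounded, and the random series $Y=\sum_iy_i\phi_i$ converges in $\mathbb B$, almost surely and in mean square.

In both cases, let $\gamma$ be the law of $Y$. Let $(e_i)$ be the canonical basis of $\mathbb H$, and put $\mathbb H_N=\operatorname{span}(e_1,\dots,e_N)$ and
$$Y_h=Y+\Phi^*h\qquad(h\in\mathbb H).$$
Conditioning on $(y_i)_{i>N}$ gives the following form of Fubini's theorem.

**(F)** Let $A\subset\mathbb B$ be Borel. If, for some finite $N\le n$, the set $\{h\in\mathbb H_N:Y_h\in A\}$ is Lebesgue null for every $Y\in\mathbb B$, then $\gamma(A)=0$.

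### 2.2 Solutions and dual certificates

**Lemma 1.** *Let $Y\in\mathbb B$.*

*(a) Solutions of $\mathcal P_\lambda(Y)$ exist and share the same image $\hat\mu(Y)$. A measure $m$ is a solution if and only if $\eta=(Y-\Phi^*\Phi m)/\lambda$ satisfies*
$$\|\eta\|_\infty\le1\quad\text{and}\quad m=\eta\,|m|.\tag{1}$$

*(b) The map $\hat\mu:\mathbb B\to\mathbb H$ is continuous, and*
$$\|\hat\mu(Y_h)-\hat\mu(Y)\|^2\le\langle h,\hat\mu(Y_h)-\hat\mu(Y)\rangle\qquad(h\in\mathbb H).\tag{2}$$

*(c) Two data with the same $\hat\mu$ have the same solutions.*

*(d) Every solution satisfies $\lambda|m|(\Omega)\le\|\hat\mu_{\lambda/2}(Y)\|^2$, where $\hat\mu_{\lambda/2}$ is the estimator with parameter $\lambda/2$.*

*Proof.* Choose $g\in\mathbb H$ with $\|Y-\Phi^*g\|_\infty\le\lambda/4$. If $\|Y'-Y\|_\infty\le\lambda/4$, the objective of $\mathcal P_\lambda(Y')$ is at least $-\frac12\|g\|^2+\frac\lambda2|m|(\Omega)$. Solutions therefore exist by weak-* compactness, and their masses are locally bounded in the data. Their image is unique by strict convexity, and (1) is the first-order optimality condition.

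If $m,m'$ are solutions for $Y,Y'$, then (1) gives $\int(\eta_Y-\eta_{Y'})\,d(m-m')\ge0$. This reads
$$\|\hat\mu(Y)-\hat\mu(Y')\|^2\le\int(Y-Y')\,d(m-m'),$$
and (b) follows.

Since $Y$ is a uniform limit of functions $\Phi^*g$, the integral $\int Y\,dm$ depends only on $\Phi m$. The solutions are thus the measures of least mass with $\Phi m=\hat\mu(Y)$, which proves (c).

Finally, (1) gives
$$\int Y\,dm=\|\hat\mu(Y)\|^2+\lambda|m|(\Omega),\tag{3}$$
so the optimal value is $-\frac12\|\hat\mu(Y)\|^2$. Testing $\mathcal P_{\lambda/2}(Y)$ with $m$ yields $-\frac12\|\hat\mu_{\lambda/2}(Y)\|^2\le-\frac\lambda2|m|(\Omega)$, which is (d). ∎

### 2.3 Notations

Fix a finite partition of $\Omega$ into definable smooth submanifolds, called *strata*, on each of which $\phi$ is smooth (see Appendix A). Let $d$ be their largest dimension. Derivatives in $x$ are always taken in a chart of the stratum containing $x$. If $\Omega$ is a smooth manifold without boundary and $\phi$ is smooth, one stratum suffices.

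A solution $m_{\beta,X}=\sum_{j=1}^k\beta_j\delta_{x_j}$ is *basic* if all $\beta_j$ are non-zero and the vectors $\phi(x_j)$ are linearly independent. We allow $k=0$. For $u=(a_j,v_j)_{j\le k}$, with $a_j\in\mathbb R$ and $v_j$ tangent at $x_j$, set
$$\Gamma u=\sum_j\big(a_j\phi(x_j)+D\phi(x_j)v_j\big),\qquad Qu=\Big(0,\,-\frac{\lambda}{\beta_j}\nabla^2\eta_Y(x_j)v_j\Big)_{j},\qquad M=\Gamma^*\Gamma+Q.$$
By (1), $x_j$ maximizes $\operatorname{sign}(\beta_j)\eta_Y$. Hence
$$\eta_Y(x_j)=\operatorname{sign}\beta_j,\qquad\nabla\eta_Y(x_j)=0,\qquad Q\succeq0.\tag{4}$$
We write $M^\dagger$ for the pseudo-inverse of $M$.

A *path* over a family of data is a smooth map which assigns to each datum the parameters $(\beta,X)$ of a basic solution, with $k$ fixed and with each $x_j$ staying in one stratum.

A family $(\mathcal E_w)_{w\in W}$ of subsets of $\Omega$ is *trivial* if there are a compact space $S$ and a continuous map $\tau:W\times S\to\Omega$ such that each $\tau(w,\cdot)$ is a homeomorphism onto $\mathcal E_w$.

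## 3 Formal computation of the degrees of freedom

The following computation is that of [14, Section 3], with the observation that $M$ need not be invertible.

**Theorem 1.** *For any basic solution, the symmetric operator $A=\Gamma M^\dagger\Gamma^*$ satisfies*
$$0\preceq A\preceq I,\qquad\ker A=\ker\Gamma^*,\qquad\ker(I-A)=\Gamma(\ker Q).$$
*Suppose that this solution lies on a path over the data $Y_h$, with $h$ near $0$ in a closed subspace $E\subset\mathbb H$. Then the derivative of $h\in E\mapsto\hat\mu(Y_h)$ at $0$ is $A|_E$.*

*Proof.* Since $\ker M=\ker\Gamma\cap\ker Q$, the equation $Mu=\Gamma^*h$ is solvable for every $h$, and every solution satisfies $\Gamma u=Ah$. Moreover,
$$\langle h,Ah\rangle=\langle u,Mu\rangle=\|Ah\|^2+\langle u,Qu\rangle .$$
This gives $0\preceq A\preceq I$. If $Ah=0$, then $Mu=0$ and so $\Gamma^*h=0$; the converse is clear. If $Ah=h$, then $Qu=0$ and $h=\Gamma u$. Conversely, if $Qu=0$ and $h=\Gamma u$, then $Mu=\Gamma^*h$ and so $Ah=h$.

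Now differentiate the path in a direction $h\in E$, and put $u=(\dot\beta_j,\beta_j\dot x_j)_j$. The derivative of $\hat\mu$ is $\Gamma u$. Differentiating the two equalities in (4) gives $\Gamma^*(h-\Gamma u)=Qu$. Thus $Mu=\Gamma^*h$, and $\Gamma u=Ah$. ∎

The next proposition replaces the representer theorem when $n=\infty$. To our knowledge, the principle that white noise places a convex estimator on a finite dimensional face goes back to Tsirelson [17].

**Proposition 1.** *There is a Borel set $\mathcal D\subset\mathbb B$ with $\gamma(\mathcal D)=1$ on which*
$$J(Y)h=\lim_{t\to0}\frac{\hat\mu(Y_{th})-\hat\mu(Y)}{t}$$
*defines a bounded operator on $\mathbb H$, and on which $\operatorname{div}(Y)=\sum_i\langle e_i,J(Y)e_i\rangle$ is finite. One has*
$$\mathrm{dof}(\hat\mu)=\mathbb E\operatorname{div}(Y)<\infty .$$
*Every $Y\in\mathcal D$ has a basic solution, and each of its basic solutions has at most $\operatorname{div}(Y)$ spikes.*

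*Proof.* By (2), the map $h\mapsto\hat\mu(Y_h)$ is 1-Lipschitz. By Rademacher's theorem and (F), on a Borel set of full measure its restriction to every $\mathbb H_N$ is differentiable at $0$. By density and the Lipschitz bound, $J=J(Y)$ then exists on all of $\mathbb H$. Inequality (2) gives $\|Jh\|^2\le\langle h,Jh\rangle$. Hence the Hilbert–Schmidt norm satisfies $\|J\|_{\rm HS}^2\le\operatorname{div}(Y)$.

A measurable function of $\xi$ which is Lipschitz along $\mathbb H$ has moments of all orders [2, Section 4.5]. This applies to $\|\hat\mu\|$ and $\|\hat\mu_{\lambda/2}\|$. For a finite set $I$ of indices, Lemma 1(d) gives
$$\Big|\sum_{i\in I}\xi_i\hat\mu_i\Big|=\Big|\int\sum_{i\in I}\xi_i\phi_i\,dm\Big|\le\frac C\lambda\Big\|\sum_{i\in I}\xi_i\phi_i\Big\|_{\mathbb B}\|\hat\mu_{\lambda/2}\|^2 .$$
By the Cauchy–Schwarz inequality, $\sum_i\xi_i\hat\mu_i$ converges in $L^1$. Stein's lemma in the $i$-th coordinate gives $\mathbb E[\xi_i\hat\mu_i]=\sigma\,\mathbb E\langle e_i,Je_i\rangle$. Summing these non-negative terms proves that $\mathrm{dof}(\hat\mu)=\mathbb E\operatorname{div}(Y)<\infty$. Let $\mathcal D$ be the part of the Borel set above on which $\operatorname{div}$ is finite.

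Let $m$ be a solution, let $a$ be a bounded Borel function, and put $h=\Phi(am)$. By (1), the measure $(1+ta)m$ solves $\mathcal P_\lambda(Y_{th})$ for small $|t|$, with an unchanged certificate. Thus $Jh=h$. Taking $a=\eta_Y\mathbf 1_B/|m|(B)$ for balls $B$ shrinking to $x$, we find that, wherever $J(Y)$ exists,
$$J(Y)\phi(x)=\phi(x)\qquad(x\in\operatorname{supp}m).\tag{5}$$
The span of $\phi(\operatorname{supp}m)$ therefore has dimension at most $\|J\|_{\rm HS}^2\le\operatorname{div}(Y)$. In this finite dimensional space, Carathéodory's theorem writes
$$\hat\mu(Y)=\int\eta_Y\phi\,d|m|=\sum_jb_j\eta_Y(x_j)\phi(x_j),$$
with $b_j>0$, $x_j\in\operatorname{supp}m$ and the $\phi(x_j)$ linearly independent. By (1), $\sum_jb_j\eta_Y(x_j)\delta_{x_j}$ is a basic solution. ∎

When $n<\infty$, the last argument gives a basic solution for every $Y$.

## 4 Smooth paths and divergence of the Blasso

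**Theorem 2.** *Assume (T1) or (T2). There is an open set $\mathcal O\subset\mathbb B$, independent of $\mu$ and $\sigma$, such that $\gamma(\mathcal O)=1$ and every $Y\in\mathcal O$ has the following properties.*

*(i) Basic solutions exist, and each of them lies on a path over a neighbourhood of $Y$ in $\mathbb B$.*

*(ii) The extended supports form a trivial family over a neighbourhood of $Y$.*

*(iii) Near $Y$, the map $\hat\mu$ is smooth and $\dim\ker(I-J)$ is constant. For every basic solution,*
$$J(Y)=\Gamma M^\dagger\Gamma^*,\qquad\operatorname{div}(Y)=\operatorname{tr}(\Gamma M^\dagger\Gamma^*).$$

Before giving the proof, we record the statistical consequence.

**Corollary 1.** *Whichever basic solution is selected for each $Y$,*
$$\mathrm{dof}(\hat\mu)=\mathbb E\operatorname{tr}(\Gamma M^\dagger\Gamma^*)<\infty,$$
$$\mathbb E\|\hat\mu-\mu\|^2=\|\mu\|^2+\mathbb E\Big[2\sigma^2\operatorname{tr}(\Gamma M^\dagger\Gamma^*)-\|\hat\mu\|^2-2\lambda\|\beta\|_1\Big].$$

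*Proof.* The first identity combines Theorem 2 and Proposition 1. For the second, (3) gives $\langle\mu,\hat\mu\rangle=\|\hat\mu\|^2+\lambda\|\beta\|_1-\sigma\sum_i\xi_i\hat\mu_i$, and $\sigma\sum_i\xi_i\hat\mu_i$ has mean $\sigma^2\mathrm{dof}(\hat\mu)$. Now expand the square. ∎

**Remark 1.** The neighbourhoods in Theorem 2 are taken in $\mathbb B$, so they allow perturbations as rough as the noise itself. Since $m$ solves $\mathcal P_\lambda(Y)$ exactly when $tm$ solves $\mathcal P_{t\lambda}(tY)$, for $t>0$, the paths also extend smoothly in $\lambda$.

The proof first builds paths in finitely many directions, and then extends them to all of $\mathbb B$.

### 4.1 Finite dimensional families of data

When $n=\infty$, the extension relies on the following quantity. For a basic solution with positions $X$, define
$$T_Xf=(f(x_j),\nabla f(x_j))_j\quad(f\in\mathbb B),\qquad Z_X=\ker T_X .$$
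We have $T_X\Phi^*=\Gamma^*$. Since $\Phi^*$ has dense range, $\operatorname{Im}T_X=\operatorname{Im}\Gamma^*$. The orthogonal projector onto $Z_X$ is
$$P_X=I-T_X^*(T_XT_X^*)^\dagger T_X .\tag{6}$$
Set
$$\kappa(Y,X)=\inf\big\{C\ge0:\ \|P_X\psi(x)\|_{\mathbb B}\le C\,(1-|\eta_Y(x)|)\ \text{ for all }x\in\Omega\big\}\in[0,\infty].$$
If $\kappa(Y,X)$ is finite, then
$$|f|\le\kappa(Y,X)\,\|f\|_{\mathbb B}\,(1-|\eta_Y|)\quad\text{on }\Omega,\qquad\text{for all }f\in Z_X.\tag{7}$$
Any small element of $Z_X$ can then be added to the certificate without violating (1). This property will play the role of (A1).

Let $N\le n$ be finite. We call $Y$ *$N$-regular* if there is an open neighbourhood $W$ of $0$ in $\mathbb H_N$ with the following two properties.

**(R1)** For each $h\in W$, every basic solution of $\mathcal P_\lambda(Y_h)$ with at most $N$ spikes lies on a path over a neighbourhood of $h$ in $\mathbb H_N$. Along this path, the integers
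$$\operatorname{rank}\Gamma,\qquad\operatorname{rank}(\Gamma^*|_{\mathbb H_N}),\qquad\dim\Gamma(\ker Q)$$
are constant. If $n=\infty$, then $\kappa$ is either bounded or identically infinite along it.

**(R2)** The family $(\mathcal E_{Y_h})_{h\in W}$ is trivial.

**Lemma 2.** *For every $Y\in\mathbb B$, the datum $Y_h$ is $N$-regular for Lebesgue almost every $h\in\mathbb H_N$.*

The proof is in Appendix A. We also need a version of the classical fact that gradient maps of constant rank have flat fibres (compare [12]).

**Lemma 3.** *Let $F$ be a map between Hilbert spaces which is $C^1$ near $0$. Suppose that $DF(0)$ has closed range, that $\dim\ker DF(h)$ is finite and constant near $0$, and that $\mathcal C=F^{-1}(F(0))$ is convex. Then $\mathcal C$ is contained in $\ker DF(0)$ and is a neighbourhood of $0$ in that space.*

*Proof.* The inclusion follows by differentiating along segments of $\mathcal C$. Let $P$ be the orthogonal projector onto the range of $DF(0)$. Then $PF$ is a submersion onto that range near $0$. Its level set through $0$ is locally a connected manifold $V$ of dimension $\dim\ker DF(0)$.

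The tangent space $\ker PDF(h)$ of $V$ contains $\ker DF(h)$ and has the same dimension, so the two are equal. Hence $F$ is constant on $V$, and $V\subset\mathcal C\subset\ker DF(0)$. By equality of dimensions, $V$ is open in $\ker DF(0)$. ∎

### 4.2 Proof of Theorem 2

Let $\mathcal O$ be the interior of the set of data satisfying (i)–(iii). We must show that $\gamma(\mathcal O)=1$.

**The case $n<\infty$.** Let $Y$ be $n$-regular. A linear right inverse of $\Phi^*:\mathbb H\to\mathbb B$ gives an affine map $\pi$ with $\pi(Y)=0$ and $Y_{\pi(Y')}=Y'$. Basic solutions exist and have at most $n$ spikes. Composing the maps in (R1) and (R2) with $\pi$ therefore proves (i) and (ii) for all data near $Y$. Theorem 1 and the constancy of $\dim\Gamma(\ker Q)$ then give (iii). Thus $Y\in\mathcal O$, and we conclude by Lemma 2 and (F).

From now on $n=\infty$. We use twice the following fact: if $V$ is a dense subspace of a Hilbert space and $Z$ is a closed subspace of finite codimension, then $V\cap Z$ is dense in $Z$. To see this, project onto $Z$ along a complement chosen inside $V$.

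**Step 1: the estimator is constant in the null directions of $J$.** Let $\mathcal G$ be the set of $Y\in\mathcal D$ such that, for every $N\ge\operatorname{div}(Y)$,

- (a) $\operatorname{rank}(J(Y)|_{\mathbb H_N})\le(d+1)\operatorname{div}(Y)$;
- (b) $\hat\mu(Y_h)=\hat\mu(Y)$ for all sufficiently small $h\in\mathbb H_N\cap\ker J(Y)$.

For fixed $N$, these are Borel conditions. Indeed, each map $Y\mapsto J(Y)e_i$ is Borel, hence so are the rank in (a) and the projector onto the subspace in (b). By continuity of $\hat\mu$, it suffices to test (b) on the projections of rational vectors.

Suppose that $Y\in\mathcal D$ is $N$-regular and that $N\ge\operatorname{div}(Y)$. Proposition 1 gives a basic solution with $k\le\operatorname{div}(Y)$, and (R1) gives a path through it. By Theorem 1, the derivative of $F(h)=\hat\mu(Y_h)$ on $\mathbb H_N$ equals $\Gamma M^\dagger\Gamma^*|_{\mathbb H_N}$ along this path. This proves (a).

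The kernel of this derivative is $\mathbb H_N\cap\ker\Gamma^*$, which has constant dimension by (R1). By Lemma 1(c), the level set $F^{-1}(F(0))$ consists of those $h$ for which one fixed measure solves $\mathcal P_\lambda(Y_h)$. It is convex, because the objective is affine in $h$. Lemma 3 now proves (b).

By Lemma 2 and (F), applied for each $N$, we obtain $\gamma(\mathcal G)=1$. On $\mathcal G$, the operator $J$ has finite rank by (a). So $\mathcal G$ is the union of the Borel sets
$$\mathcal G_N=\{Y\in\mathcal G:\ N\ge\operatorname{div}(Y),\ J(Y)\mathbb H_N=\operatorname{Im}J(Y)\}.$$
By Lemma 2 and (F) again, it suffices to prove that *every $N$-regular $Y\in\mathcal G_N$ belongs to $\mathcal O$*.

Fix such a $Y$, and write $J=J(Y)$ and $\eta=\eta_Y$. Fix also a basic solution $(\beta,X)$ and a path $(\beta(h),X(h))$ through it as in (R1).

**Step 2: identification of $\ker J$.** Let $h\in\ker J$ have finitely many non-zero coordinates. By (b), for small $t>0$ the certificates of $Y_{\pm th}$ are $\eta\pm t\Phi^*h/\lambda$. Both are bounded by $1$ in absolute value. Hence there is a constant $C_h$ such that
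$$|\Phi^*h|\le C_h\,(1-|\eta|)\quad\text{on }\Omega.\tag{8}$$
By (4), the right-hand side and its gradient vanish at each $x_j$. Thus $\Gamma^*h=0$. Such vectors $h$ are dense in $\ker J$, so $\ker J\subset\ker\Gamma^*$. Together with Theorem 1, this gives
$$\operatorname{rank}\Gamma\le\operatorname{rank}J=\operatorname{rank}(J|_{\mathbb H_N})=\operatorname{rank}(\Gamma M^\dagger\Gamma^*|_{\mathbb H_N})\le\operatorname{rank}\Gamma .$$
It follows that
$$\ker J=\ker\Gamma^*,\qquad\mathbb H_N+\ker\Gamma^*=\mathbb H.\tag{9}$$

**Step 3: $\kappa(Y,X)$ is finite.** Suppose that it is infinite. Since $\Omega$ is compact, the definable set
$$\big\{(x,\varepsilon)\in\Omega\times(0,1):\ 1-|\eta(x)|<\varepsilon\|P_X\psi(x)\|_{\mathbb B}\big\}$$
then has a point $(x_*,0)$ in its closure. By curve selection, there is an analytic curve $(x(t),\varepsilon(t))$ which equals $(x_*,0)$ at $t=0$ and lies in this set for small $t>0$.

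The $Z_X$-valued map $t\mapsto P_X\psi(x(t))$ is analytic at $0$ and non-zero for small $t>0$. Therefore
$$P_X\psi(x(t))=t^rw+O(t^{r+1})$$
for some integer $r\ge0$ and some $w\in Z_X\setminus\{0\}$. As $\varepsilon(t)\to0$, we get $1-|\eta(x(t))|=o(t^r)$ as $t\downarrow0$.

Finite linear combinations of the $\phi_i$ are dense in $\mathbb B$, so those which lie in $Z_X$ are dense in $Z_X$. Choose one of them, $f=\Phi^*h$, with $\langle f,w\rangle_{\mathbb B}\ne0$. Then $\Gamma^*h=T_Xf=0$. By (9), the bound (8) applies to $h$, and so $f(x(t))=o(t^r)$. On the other hand,
$$f(x(t))=\langle f,P_X\psi(x(t))\rangle_{\mathbb B}=t^r\langle f,w\rangle_{\mathbb B}+O(t^{r+1}),$$
which is a contradiction.

By (R1), there is consequently a finite $\bar\kappa$ such that $\kappa(Y_h,X(h))\le\bar\kappa$ along the whole path.

**Step 4: reduction to finite dimension.** By (9), we can choose $E\subset\mathbb H_N$ with $\mathbb H=E\oplus\ker\Gamma^*$. For $(h,z)$ near $0$ in $E\times Z_X$, define
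$$\Psi(h,z)=Y_h+P_{X(h)}z .$$
The operator $T_{X(h)}$ is analytic in $h$, and its rank is constant by (R1). By (6), $P_{X(h)}$ is analytic in operator norm, so $\Psi$ is analytic.

The derivative of $\Psi$ at $0$ is $(h,z)\mapsto\Phi^*h+z$. It is an isomorphism onto $\mathbb B$, because $T_X\Phi^*=\Gamma^*$ maps $E$ bijectively onto $\operatorname{Im}T_X$. By the inverse function theorem, each $Y'$ in an open neighbourhood $U$ of $Y$ can be written as $\Psi(h,z)$, where $h=\pi(Y')$ and $z$ are analytic functions of $Y'$ which vanish at $Y$. Shrink $U$ so that $\pi(U)\subset W$ and $\bar\kappa\|z\|_{\mathbb B}\le\lambda/2$.

Let $Y'=\Psi(h,z)\in U$, and put $f=P_{X(h)}z$. By (7), $|f|\le\frac\lambda2(1-|\eta_{Y_h}|)$. The function $\eta'=\eta_{Y_h}+f/\lambda$ therefore agrees with $\eta_{Y_h}$ on $\mathcal E_{Y_h}$, and
$$\tfrac12(1-|\eta_{Y_h}|)\le1-|\eta'|\le\tfrac32(1-|\eta_{Y_h}|)\quad\text{on }\Omega.\tag{10}$$
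By (1), $m_{\beta(h),X(h)}$ solves $\mathcal P_\lambda(Y')$, and $\eta_{Y'}=\eta'$. Lemma 1(c) and (10) now show that
$$Y'\text{ and }Y_{\pi(Y')}\text{ have the same solutions and the same extended support.}\tag{11}$$
By (10), the Hessians of the two certificates at each spike are comparable semidefinite forms. Hence $\ker Q$ is also the same for these two data.

**Step 5: conclusion.** On $U$, the map $\hat\mu(Y')=\hat\mu(Y_{\pi(Y')})$ is analytic, and its derivative has rank at most $\dim E\le N$. By (5), every basic solution at any $Y'\in U$ has at most $N$ spikes. At least one exists, by Step 4.

By (11), each of these solutions also solves $\mathcal P_\lambda(Y_{\pi(Y')})$. It thus lies on a path given by (R1). Composing that path with $\pi$ proves (i) at $Y'$. In the same way, (R2) and (11) prove (ii).

Theorem 1, applied with the subspace $\mathbb H$, now gives the formula in (iii). It also gives $\dim\ker(I-J(Y'))=\dim\Gamma(\ker Q)$, which is constant on $U$ by Step 4 and (R1). Thus $U\subset\mathcal O$. ∎

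## 5 Generic non-degeneracy and examples

Although (A1) may fail on $\mathcal O$, the certificate always decays quadratically with the distance to the space
$$L_Y=\operatorname{span}\phi(\mathcal E_Y).$$

**Theorem 3.** *Let $Y\in\mathcal O$.*

*(i) One has $L_Y=\ker(I-J(Y))$. In particular, for every basic solution,*
$$\dim L_Y\le\operatorname{div}(Y)\le\operatorname{rank}\Gamma,$$
*and both inequalities are strict unless $\operatorname{Im}\Gamma=L_Y$.*

*(ii) Every point of $\mathcal E_Y$ is an atom of some solution.*

*(iii) There is $C<\infty$ such that*
$$\operatorname{dist}(\phi(x),L_Y)^2\le C\,(1-|\eta_Y(x)|)\qquad(x\in\Omega).$$
*Consequently, if $x\in\mathcal E_Y$ and $\nabla^2\eta_Y(x)v=0$, then $D\phi(x)v\in L_Y$.*

*Proof.* Let $F(h)=h-\hat\mu(Y_h)$ for $h\in\mathbb H$. By Theorem 2, $F$ is smooth near $0$. Its derivative $I-J(Y_h)$ is a finite rank perturbation of the identity, with kernel of constant dimension. Consider the convex cone
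$$\mathcal N=\{\Phi(\eta_Y\nu):\ \nu\text{ a finite non-negative measure on }\mathcal E_Y\}.$$
If $F(h)=F(0)$, then $\eta_{Y_h}=\eta_Y$, and so $\hat\mu(Y)+h=\hat\mu(Y_h)\in\mathcal N$. Conversely, if $\hat\mu(Y)+h=\Phi(\eta_Y\nu)$, then $\eta_Y\nu$ solves $\mathcal P_\lambda(Y_h)$ by (1). The level set of $F$ through $0$ is therefore $\mathcal N-\hat\mu(Y)$. By Lemma 3, it is a neighbourhood of $0$ in $\ker(I-J(Y))$.

This level set contains $\mathcal N$, because $\hat\mu(Y)\in\mathcal N$. Hence $L_Y\subset\ker(I-J(Y))$, and $L_Y$ is finite dimensional. It follows that $\mathcal N-\hat\mu(Y)\subset L_Y$, which gives the reverse inclusion. By Theorem 1, the other non-zero eigenvalues of $J(Y)$ lie in $(0,1)$, and there are $\operatorname{rank}\Gamma-\dim L_Y$ of them. This proves (i).

If $x\in\mathcal E_Y$ and $\varepsilon>0$ is small, the neighbourhood property gives $\hat\mu(Y)-\varepsilon\eta_Y(x)\phi(x)=\Phi(\eta_Y\nu)$ for some $\nu\ge0$ on $\mathcal E_Y$. Then $\eta_Y\cdot(\nu+\varepsilon\delta_x)$ is a solution, which proves (ii).

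For (iii), let $x\in\Omega$ and choose $s=\pm1$ with $s\eta_Y(x)=|\eta_Y(x)|$. Since $s\eta_{Y_h}(x)\le1$, we have for small $h$
$$\lambda(1-|\eta_Y(x)|)\ge s\langle\phi(x),F(h)-F(0)\rangle\ge s\langle(I-J(Y))\phi(x),h\rangle-C_1\|h\|^2,$$
where $C_1$ does not depend on $x$. Take $h=\varepsilon s(I-J(Y))\phi(x)$, with $\varepsilon>0$ small and independent of $x$. This gives
$$\lambda(1-|\eta_Y(x)|)\ge\tfrac\varepsilon2\|(I-J(Y))\phi(x)\|^2 .$$
The symmetric operator $I-J(Y)$ vanishes on $L_Y$ and is bounded below on $L_Y^\perp$, so the stated inequality follows. Expanding it to second order at $x\in\mathcal E_Y$ gives
$$\operatorname{dist}(D\phi(x)v,L_Y)^2\le\tfrac C2\,|\langle v,\nabla^2\eta_Y(x)v\rangle|,$$
which proves the last assertion. ∎

### 5.1 Deconvolution in white noise

Let $g$ be a real-analytic function on $\mathbb T^d$ with no vanishing Fourier coefficient, such as a periodized Gaussian. Take $\phi(x)=g(\cdot-x)\in L^2(\mathbb T^d)\simeq\ell^2$. After embedding $\mathbb T^d$ in $\mathbb R^{2d}$ and extending $\phi$ by radial retraction, (T2) holds with one stratum.

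**Corollary 2.** *For every $\mu$, $\sigma$ and $\lambda$, the following holds almost surely. The solution is unique, it has a finite number $k$ of spikes, its support is $\mathcal E_Y$, and (A1) is satisfied. Its amplitudes and positions are analytic functions of the data near $Y$. If $k\ge1$, then*
$$k<\operatorname{div}(Y)<(d+1)k .$$

*Proof.* Convolution with $g$ is injective on distributions. Hence the solution is unique, and the values and first partial derivatives of $\phi$ at distinct points are linearly independent. Let $Y\in\mathcal O$. By Theorem 3(i) and (ii), $\mathcal E_Y$ is finite and equals the support. By Theorem 3(iii), the Hessians are invertible. Finally, $\dim L_Y=k$ and $\operatorname{rank}\Gamma=(d+1)k$, so Theorem 3(i) gives the strict bounds. Analyticity is Theorem 2(i). ∎

### 5.2 Fourier sampling in 1D

Let the $\phi_i$ span the trigonometric polynomials of degree at most $f_c$ on $\mathbb T$, and let $Y\in\mathcal O$. If $\eta_Y$ is not constant, its derivative has at most $2f_c$ zeros, so $|\mathcal E_Y|\le2f_c$. Trigonometric Hermite interpolation with at most $2f_c+1$ conditions is always solvable. Hence $\phi'(x)\notin L_Y$ for $x\in\mathcal E_Y$.

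By Theorem 3(iii), for almost every $y$, either $\eta_Y\equiv\pm1$ or (A1) holds. The question of [14, Section 5] thus has a positive answer for non-constant certificates in this model. The matrix example of Section 1.3 shows that the answer is negative in general.

### 5.3 ReLU networks

Let $\Omega$ be the unit sphere, and let $\phi_i(x)=\max(\langle a_i,x\rangle,0)$ for finitely many inputs $a_i$. Then (T1) holds. As strata we take the sets on which the signs of all the $\langle a_i,x\rangle$ are fixed, as in [8]. The tangent space at a neuron $x_j$ is
$$V_j=\{v\perp x_j:\ \langle a_i,v\rangle=0\text{ whenever }\langle a_i,x_j\rangle=0\}.$$
On each stratum, $\eta_Y$ is the restriction of a linear function to an open part of a unit sphere. Its Hessian at $x_j$ is therefore $-\operatorname{sign}(\beta_j)I$. Corollary 1 holds for arbitrary inputs, with
$$D\phi(x_j)v=\big(\langle a_i,v\rangle\mathbf 1_{\langle a_i,x_j\rangle>0}\big)_i\quad(v\in V_j),\qquad Q|_{V_j}=\frac{\lambda}{|\beta_j|}\,I .$$
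A neuron lying on a kink contributes only the directions which keep it on that kink.

## 6 Remarks on the assumptions

**Infinite differentiability does not suffice.** Let $\omega:\mathbb T\to\mathbb T$ be continuous and nowhere differentiable. Its graph is closed, so it is the zero set of some $C^\infty$ function $c:\mathbb T^2\to[0,1]$. Put $u(s)=(\cos2\pi s,\sin2\pi s)$ and
$$\phi(s,t)=(1-c(s,t))\,u(s)\in\mathbb R^2 .$$
For $y=ru(s)$ with $r>\lambda$, condition (1) gives $\hat\mu=(r-\lambda)u(s)$ and
$$\mathcal E_Y=\{(s,\omega(s)),\ (s+\tfrac12,\omega(s+\tfrac12))\}.$$
A continuously moving spike must follow one of these two points. No differentiable path therefore exists anywhere in the open set $\{\|y\|>\lambda\}$.

**Sparsity is not deterministic when $n=\infty$.** In the model of Section 5.1, let $m$ be any positive measure, and take $Y=\lambda+\Phi^*\Phi m$. By (1), the unique solution is $m$. An exceptional set is thus needed even for the existence of a finitely supported solution.

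**The exceptional set is not explicit.** We prove that the complement of $\mathcal O$ is closed and has probability zero, which is what risk estimation requires. We do not compare it with the exceptional set of [14], and we give no test for membership in $\mathcal O$.

## 7 Conclusion

For definable or analytic features, the smooth dependence of the Blasso on generic data requires no assumption on the dual certificate. For analytic features it also holds in the white noise model, where the problem reduces locally to a finite dimensional one. The trace formula therefore gives an unbiased estimate of the degrees of freedom in all these settings. Our argument does not cover infinitely many non-analytic features, such as ReLU features with a continuum of inputs.

## Appendix A. O-minimal geometry and proof of Lemma 2

We use the following standard facts [19, 13, 1].

- **(O1)** Sets described by first-order formulas in definable objects are definable. This includes derivatives, tangent spaces and infima. A function which is analytic near a compact subanalytic set is definable in $\mathbb R_{\rm an}$ on a neighbourhood of that set.
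- **(O2)** Given finitely many definable functions on a definable set, that set has a finite partition into definable smooth submanifolds on which all the functions are smooth.
- **(O3)** A definable subset of $\mathbb R^N$ with empty interior has Lebesgue null closure. The boundary of a definable set has empty interior.
- **(O4)** Every definable surjection has a definable section.
- **(O5)** (Hardt's theorem.) For a definable family of compact sets indexed by $\mathbb R^N$, there is a finite definable partition of $\mathbb R^N$ such that the family is trivial over each piece.
- **(O6)** (Curve selection.) If $A$ is subanalytic and $a\in\overline A$, there is an analytic curve $c$ on an interval around $0$ with $c(0)=a$ and $c(t)\in A$ for small $t>0$.

*Proof of Lemma 2.* Fix $Y$ and $N$. For $0\le k\le N$, let
$$\Sigma_k=\{(h,\beta,X)\in\mathbb H_N\times\mathbb R^k\times\Omega^k:\ m_{\beta,X}\text{ is a basic solution of }\mathcal P_\lambda(Y_h)\}.$$
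The certificate appearing in (1) is
$$\eta(x)=\frac1\lambda\Big(Y(x)+\sum_{i\le N}h_i\phi_i(x)-\sum_j\beta_j\langle\phi(x),\phi(x_j)\rangle\Big).$$
The function $Y$, each $\phi_i$, and the kernel $\langle\phi(x),\phi(x')\rangle$ are definable. Under (T2), this holds because they are analytic near $\Omega$ or $\Omega^2$. Linear independence is expressed by a Gram determinant. Hence $\Sigma_k$ is definable, and so is the family $(\mathcal E_{Y_h})_h$ restricted to the projection $\Lambda\subset\mathbb H_N$ of $\bigcup_{k\le N}\Sigma_k$.

The three integers in (R1) are determined by derivatives of these same functions along the strata, so they are definable on $\Sigma_k$. When $n=\infty$, formula (6) expresses $\|P_X\psi(x)\|^2_{\mathbb B}$ through the analytic kernel $\langle\psi(x),\psi(x')\rangle_{\mathbb B}$ and its derivatives. This function and $\kappa$ are therefore definable as well.

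By (O2), partition each $\Sigma_k$ into finitely many definable smooth manifolds on which

- each $x_j$ stays in one stratum;
- the three integers are constant;
- $\kappa$, if $n=\infty$, is either finite and continuous or identically infinite.

Consider the projection of one of these manifolds to $\mathbb H_N$. Its critical values form a definable set with empty interior. Otherwise, (O4) and (O2) would give a smooth section over an open set consisting of critical points. This is impossible, since a map is a submersion along any smooth local section.

Apply (O5) to the family equal to $\mathcal E_{Y_h}$ for $h\in\Lambda$ and to the empty set otherwise, using a partition compatible with $\Lambda$. Let $B$ be the closure of the union of all the critical values and of the boundaries of the pieces of this partition. By (O3), $B$ is Lebesgue null.

Take an open ball disjoint from $B$. Above this ball, every projection is a submersion at every point. Each point of each $\Sigma_k$ above the ball thus lies on a smooth local section contained in its manifold. After shrinking the domain of the section, $\kappa$ is bounded along it if it is finite. This proves (R1).

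The ball lies in a single piece of the partition, so (R2) holds whenever the ball meets $\Lambda$. For $n<\infty$ and $N=n$, we have $\Lambda=\mathbb H$. In general, it remains to treat the data outside $\Lambda$. For this, repeat the application of (O5) with $\Lambda$ replaced by the projection $\Lambda_K$ of $\bigcup_{k\le K}\Sigma_k$, for every integer $K$. This discards countably many null sets and proves (R2) at almost every $h$ for which $\mathcal P_\lambda(Y_h)$ has a basic solution.

At data with no basic solution, which occur only when $n=\infty$, we do not impose (R2): by convention, such data are $N$-regular as soon as (R1) holds. This convention does not affect Section 4.2, where regularity is used only at data of $\mathcal D$ or with $n<\infty$, and all such data have a basic solution. ∎
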